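# Fréchet Regression of Gaussians Can Predict Any Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Fréchet regression in Wasserstein space predicts with a barycenter whose weights may be negative. For Gaussian responses, this barycenter is computed on the Bures-Wasserstein manifold, that is, among Gaussians. With positive weights the restriction loses nothing. We ask which distributions are predicted when the weights are signed and the restriction is lifted. In every dimension $d\ge2$, the answer is essentially all of them: signed barycenters of finitely many nondegenerate Gaussians are dense in Wasserstein space. The weights can even be prescribed, provided that enough of them have each sign. We also locate the transition. Under the Spectral Dominance condition of Nguyen and Uribe, the barycenter is unique and Gaussian, and already in the plane this condition is sharp.

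## 1 Introduction

Regression with covariance matrices as responses is often treated as regression with distributions as responses. A matrix $\Sigma$ in the cone $\mathbb S_{++}^d$ of positive definite matrices is identified with $\gamma_\Sigma=\mathcal N(0,\Sigma)$, and the 2-Wasserstein distance becomes the Bures-Wasserstein (BW) distance.

Given covariates $X_k$ and responses $\gamma_{\Sigma_k}$, global Fréchet regression [9, 15] predicts at a query $x$ by solving

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \mathcal F(\mu):=\sum_{k=1}^n\lambda_kW_2^2(\mu,\gamma_{\Sigma_k}),\tag{1}$$

where $\lambda_k=\frac1n\big(1+(X_k-\bar X)^\top\hat\Sigma^{-1}(x-\bar X)\big)$, and $\bar X,\hat\Sigma$ are the sample mean and covariance of the covariates. The weights sum to one, and some are negative when $x$ is far from $\bar X$. For any real weights with sum one, Problem (1) has a minimizer [20, Theorem 1.1], called a *signed barycenter*.

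Nguyen and Uribe [14] study the restricted objective $F(S):=\mathcal F(\gamma_S)$. Let $\mathcal I=\{k:\lambda_k>0\}$ and $\mathcal J=\{k:\lambda_k<0\}$. They prove that $F$ has a minimizer in $\mathbb S_{++}^d$ under the *Spectral Dominance* condition

$$A_{\min}:=\sum_{i\in\mathcal I}\lambda_i\sqrt{\lambda_{\min}(\Sigma_i)}\ >\ \sum_{j\in\mathcal J}|\lambda_j|\sqrt{\lambda_{\max}(\Sigma_j)}=:B_{\max}.\tag{2}$$

We define $A_{\max}$ and $B_{\min}$ by exchanging the smallest and largest eigenvalues.

For positive weights, the restricted and unrestricted problems agree [1]. Indeed, replacing $\mu$ by the Gaussian with the same mean and covariance increases none of the distances in (1) [11]. For a negative weight this argument points the wrong way. This leads to our question: *Which probability measures are signed barycenters of Gaussians?*

**Our contributions.**

1. **Universality.** For $d\ge2$, every measure in $\mathcal P_2(\mathbb R^d)$ is a limit of signed barycenters of nondegenerate Gaussians (Theorem 3.1). This is the main result. For a generic, sufficiently spread cloud of $N$ points, $2dN^2$ Gaussians suffice at every accuracy.
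2. **Gaussianity under Spectral Dominance.** Under (2), $F$ has a single stationary point, which gives the unique minimizer of (1) among all measures (Theorem 4.2).
3. **Sharpness.** For any signed weights with at least two positive entries, planar barycenters can be non-Gaussian as soon as the permitted eigenvalue ranges pass the threshold (2), even when $F$ has a unique positive definite minimizer (Theorem 4.4). Three diagonal matrices are enough.

Giving the responses means $m_k$ only translates every minimizer by $\sum_k\lambda_km_k$, so we work with centered measures.

## 2 Related Work

**Barycenters of Gaussians.** Agueh and Carlier [1] proved that barycenters of nondegenerate Gaussians are Gaussian. Similar closure results hold for location-scatter families with a radial generator [2] and for sliced barycenters [7]. These results use nonnegative weights. With signed weights, [14, 21] minimize over covariance matrices. The uniqueness result of [14] is local and needs stronger assumptions than (2).

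**Signed Wasserstein barycenters.** Tornabene, Veneroni and Savaré [20] prove existence, uniqueness for one positive weight, and a quantile formula on the line. They also give two Gaussians whose signed barycenter is a Dirac mass, which is a degenerate Gaussian. Jacobs and Zhou [12] give a sufficient condition for optimality and uniqueness in terms of the Kantorovich potentials at a stationary point. Gallouët, Natale and Todeschi [10] develop a duality theory and show that uniqueness can fail for absolutely continuous inputs. Nguyen and Uribe point out that the theory of [20] does not guarantee a Gaussian solution. We know of no earlier result on how large the set of signed barycenters of Gaussians is.

**Tools.** The construction uses comonotonic additivity of maximal correlations [8, 19] and an inequality of Pólya [18]. Lemma 3.6 is a variant of the limit from Brenier maps to Knothe maps due to Carlier, Galichon and Santambrogio [5]. The relation among the six slopes of a quadrangle is classical; see Martin [13]. Lemma 3.5 is close to Pilatte's analysis of point sets with generic slopes [17]. Section 4 uses the expansion behind the variance inequality of [6] and the standard $H^{-1}$ linearization of $W_2$ [16]. We prove the versions that we need.

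## 3 Universality of signed barycenters of Gaussians

### 3.1 The density theorem

Write $\check\mu$ for the image of $\mu$ under $y\mapsto-y$. Since $\mathcal F(\check\mu)=\mathcal F(\mu)$, a barycenter can be prescribed only up to this reflection.

**Theorem 3.1 (Universality).** *Let $d\ge2$, let $\mu_0\in\mathcal P_2(\mathbb R^d)$ be centered, and let $\varepsilon>0$. There is an integer $n_0$ with the following property. For all weights with sum one and $|\mathcal I|,|\mathcal J|\ge n_0$, there are $\Sigma_1,\dots,\Sigma_n\in\mathbb S_{++}^d$ such that*

*(i) every minimizer of (1) is within $W_2$-distance $\varepsilon$ of $\mu_0$ or of $\check\mu_0$;*

*(ii) $B_{\max}<(1+\varepsilon)A_{\min}$.*

*If $\mu_0$ is an admissible cloud of $N$ points (Section 3.2), one can take $n_0=dN^2$ for every $\varepsilon$.*

All proofs are given in Appendix B. By symmetry, some minimizer is within $\varepsilon$ of $\mu_0$ itself, which gives density. If $W_2(\mu_0,\check\mu_0)>2\varepsilon$, there are at least two minimizers, so uniqueness fails even for Gaussian inputs.

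**Remark 3.2.** The assumption $d\ge2$ is necessary. On the line, the quantile formula of [20] gives a Gaussian with standard deviation $(\sum_k\lambda_k\sqrt{\Sigma_k})_+$. The substance of the theorem is (i). Part (ii) comes from adding two large responses whose effects cancel.

In regression the design determines the weights, and the theorem applies to these weights as they are.

**Corollary 3.3.** *Let $d,\mu_0,\varepsilon$ be as above. Let the covariates be i.i.d. with mean $m$ and nonsingular covariance $V$, and suppose that $1+(X_1-m)^\top V^{-1}(x-m)$ is negative with positive probability. Almost surely, for all large $n$, one can choose Gaussian responses for which every prediction (1) at $x$ is within $\varepsilon$ of $\mu_0$ or $\check\mu_0$.*

For uniform covariates on $[0,1]$, this covers every $x\notin[1/3,2/3]$. For Gaussian covariates, it covers every $x\ne m$.

### 3.2 Prescribing a point cloud

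We build $\mathcal F$ from a penalty, which restricts the directions between support points, and a reward, which fixes their distances and masses. Let $Y\sim\mu$, $m_2(\mu)=\mathbb E|Y|^2$ and $\sigma(\mu)^2=\mathbb E|Y-\mathbb EY|^2$. For a matrix $C$ and a real random variable $Z$, define

$$h_C(\mu)=\max\mathbb E[Y\cdot CG],\qquad r(Z)=\max\mathbb E[Zg],$$

where the maxima are over couplings with $G\sim\mathcal N(0,I)$ and $g\sim\mathcal N(0,1)$. Expanding the squares in (1) gives

$$\mathcal F(\mu)=m_2(\mu)-2\sum_k\lambda_kh_{\Sigma_k^{1/2}}(\mu)+\text{const}.\tag{3}$$

For $\theta\ne0$ we have $r(\theta\cdot Y)=h_{\theta\theta^\top/|\theta|}(\mu)$.

**The target.** Let $z_1,\dots,z_N\in\mathbb R^d$ have coordinates that are algebraically independent over $\mathbb Q$. Put

$$D=\{z_i-z_j:i<j\},\qquad M=\tbinom N2,\qquad w_e=\frac{|e|^2}{\sum_{e'\in D}|e'|^2},\qquad\delta=\max_{e\in D}w_e.$$

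Let $\nu$ be the uniform measure on these points, translated to have mean zero. We call $\nu$ an *admissible cloud* if

$$\sum_{e\in D}w_e\sin^2\angle(e,v)\ge36\,\delta\qquad\text{for all }v\ne0.\tag{4}$$

In particular, $\delta\le1/36$. Fix such a cloud.

**The penalty.** Let $f_1,\dots,f_d$ be the standard basis, and let
$$U=\{f_2,\dots,f_d\}\cup\{f_2+f_j:3\le j\le d\}.$$
Superscripts denote coordinates. For $u\in U$, the $M$ numbers $u\cdot e/e^{(1)}$ are distinct by algebraic independence. List them as $t_1^u<\dots<t_M^u$. Set $\theta_l^u=u-t_l^uf_1$ for $l\le M$ and $\theta^u_{M+1}=-\theta^u_1$, and define

$$P(\mu)=\sum_{u\in U}\sum_{l=1}^M\Big[2\,r(\theta_l^u\cdot Y)-r\big((\theta_l^u+\theta_{l+1}^u)\cdot Y\big)\Big].$$

**Lemma 3.4.** *We have $P(\mu)\ge0$, with equality if and only if every difference of two points of $\operatorname{supp}\mu$ is a multiple of an element of $D$.*

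Few sets have this property. Call a line *connecting* if it contains at least two points of the set.

**Lemma 3.5.** *Suppose that every difference of two points of $\mathcal Y\subset\mathbb R^d$ is a multiple of an element of $D$. Then no two distinct connecting lines are parallel, and one of the following holds:*

*(a) $\mathcal Y$ lies on a line;*

*(b) $|\mathcal Y|\le7$;*

*(c) $\mathcal Y$ is finite, and some line contains all but exactly one of its points;*

*(d) $\mathcal Y$ is finite and has no three collinear points.*

**The reward.** For $e\in D$ and $t>0$, let $\hat e=e/|e|$, $\Pi_e=I-\hat e\hat e^\top$, and

$$K_{e,t}(\mu)=\frac{h_{\Pi_e+t\hat e\hat e^\top}(\mu)-h_{\Pi_e}(\mu)}{t}.$$

**Lemma 3.6.** *As $t\downarrow0$, $K_{e,t}(\mu)$ decreases to $K_e(\mu):=\mathbb E\,[r(\hat e\cdot Y\mid\Pi_eY)]$, where $r$ is applied to the conditional law.*

Thus $K_e$ measures the spread of $\mu$ along lines parallel to $e$. The next inequality singles out the target.

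**Proposition 3.7.** *Let $c=\sqrt{2/\pi}$. If $P(\mu)=0$, then*

$$\Psi(\mu):=\sum_{e\in D}\sqrt{w_e}\,K_e(\mu)\le c\,\sigma(\mu).$$

*When $\sigma(\mu)>0$, equality holds if and only if $\mu$ is the image of $\nu$ under a map $y\mapsto sy+b$ with $s\in\mathbb R\setminus\{0\}$.*

Theorem 3.1 follows by letting $t\downarrow0$ in

$$\mathcal E_t(\mu)=m_2(\mu)-\frac{2\sigma(\nu)}{c}\sum_{e\in D}\sqrt{w_e}\,K_{e,t}(\mu)+\frac2t\,P(\mu),\tag{5}$$

which has the form (3) with positive semidefinite matrices.

## 4 Gaussianity of signed barycenters

### 4.1 Gaussianity under Spectral Dominance

A well-posed BW problem does not by itself give the solution of (1).

**Example 4.1.** Let $\lambda=(1,1,-1)$ and

$$\Sigma_1=\operatorname{diag}(10,\,8)^2,\qquad\Sigma_2=\operatorname{diag}(1,\,2.01)^2,\qquad\Sigma_3=100\,I.$$

The unique minimizer of $F$ on the closed cone $\mathbb S_+^2$ is $\operatorname{diag}(1,\,0.01)^2$, but no minimizer of (1) is Gaussian. Both claims are checked after Proposition 4.3.

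Condition (2), introduced to ensure existence, also excludes this behavior.

**Theorem 4.2.** *If (2) holds, then $F$ has exactly one stationary point $S_*\in\mathbb S_{++}^d$, and every $\mu\in\mathcal P_2(\mathbb R^d)$ satisfies*

$$\mathcal F(\mu)-\mathcal F(\gamma_{S_*})\ \ge\ \frac{A_{\min}-B_{\max}}{A_{\max}-B_{\min}}\;W_2^2(\mu,\gamma_{S_*}).$$

### 4.2 Sharpness of Spectral Dominance

To first order, changing the covariance of a Gaussian perturbs its density by a quadratic polynomial. Problem (1) also allows Hermite polynomials of higher degree, and these can lower the objective when no change of covariance does.

**Proposition 4.3.** *Let $\Sigma_k=\operatorname{diag}(p_k,q_k)^2$ with $p_k,q_k>0$. Suppose that $s_1=\sum_k\lambda_kp_k$ and $s_2=\sum_k\lambda_kq_k$ are positive, and let $S_*=\operatorname{diag}(s_1,s_2)^2$.*

*(i) The matrix $S_*$ is the unique minimizer of $F$ on $\mathbb S_+^2$ if*
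$$\kappa:=\sum_{i\in\mathcal I}\lambda_i\frac{(p_i-q_i)^2}{\min(p_i,q_i)}\le\frac85(s_1+s_2).$$

*(ii) The measure $\gamma_{S_*}$ does not minimize $\mathcal F$ if, for some $t\in(0,1)$,*
$$\sum_k\lambda_k\frac{(p_k-q_k)^2}{tp_k+(1-t)q_k}>\frac{s_1}t+\frac{s_2}{1-t}.$$

When both conditions hold, no signed barycenter is Gaussian, degenerate or not. In Example 4.1, $\kappa=1.5201<1.616$. At $t=0.9$, the left side in (ii) exceeds $1.33$ and the right side is below $1.22$.

**Theorem 4.4.** *Let $d=2$ and $|\mathcal I|\ge2$. Let $0<a_k<b_k$ satisfy*

$$\sum_{i\in\mathcal I}\lambda_ia_i-\sum_{j\in\mathcal J}|\lambda_j|b_j\ <\ 0\ <\ \sum_{i\in\mathcal I}\lambda_ib_i-\sum_{j\in\mathcal J}|\lambda_j|a_j.\tag{6}$$

*Then there are diagonal matrices $a_k^2I\preceq\Sigma_k\preceq b_k^2I$ such that $F$ has a unique minimizer on $\mathbb S_+^2$, this minimizer is positive definite, and no minimizer of (1) is Gaussian.*

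**Remark 4.5.** If the first inequality in (6) is reversed, Theorem 4.2 applies to all matrices in these ranges. If the second fails, then $\sum_k\lambda_kh_{\Sigma_k^{1/2}}\le0$ by (A1) below, and (3) shows that the barycenter is the point mass at $0$. Apart from equality in the first inequality, (6) therefore describes exactly the ranges that permit a non-Gaussian barycenter.

## 5 Conclusion

Interpolating Gaussians in Wasserstein space produces only Gaussians, while extrapolating them produces a dense set of measures. Under Spectral Dominance, BW regression computes the unrestricted Wasserstein prediction. Beyond it, restricting to Gaussians is a modeling choice that can change the answer completely.

Our universality result is a worst-case statement. The responses are chosen for the target, and many of them are nearly singular. We do not know whether density persists under a fixed bound on their condition numbers. Theorem 4.4 shows that such a bound does not restore Gaussianity.

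## Appendix

Appendix A collects facts about maximal correlations. Appendix B proves the results in the order in which they were stated.

## A Preliminaries on maximal correlations

We use three elementary facts.

**(A1)** The map $C\mapsto h_C(\mu)$ is a maximum of linear functions, so it is convex and positively homogeneous. By Cauchy-Schwarz, it is $\sigma(\mu)$-Lipschitz for the Frobenius norm. Adding independent Gaussian noise shows that $\Sigma\preceq\Sigma'$ implies $h_{\Sigma^{1/2}}\le h_{\Sigma'^{1/2}}$.

**(A2)** Gluing couplings and applying Hölder's inequality gives
$$|h_C(\mu)-h_C(\mu')|\le W_{3/2}(\mu,\mu')\,\|CG\|_{L^3}.$$
Hence $h_C$ is continuous along weakly convergent sequences with bounded second moments.

**(A3)** A coupling attains $r(Z)$ if and only if $Z$ is almost surely a nondecreasing function of $g$. Moreover, $r(-Z)=r(Z)\le\sqrt{\operatorname{Var}Z}$.

**Lemma A.1.** *We have $r((\theta+\theta')\cdot Y)\le r(\theta\cdot Y)+r(\theta'\cdot Y)$. Equality holds if and only if $(\theta\cdot v)(\theta'\cdot v)\ge0$ for every difference $v$ of two points of $\operatorname{supp}\mu$.*

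*Proof.* Couple $Y$ and $g$ optimally for the left side. The inequality follows, and equality means that the coupling is optimal for both terms on the right. In that case $\theta\cdot Y$ and $\theta'\cdot Y$ are nondecreasing functions of $g$. The sign condition then holds for $\mu\otimes\mu$-almost every pair, and on the whole support by continuity. Conversely, under the sign condition both variables are nondecreasing functions of their sum, hence of $g$. ∎

**Lemma A.2.** *If $Z$ takes two values, with probabilities $a$ and $1-a$, then $r(Z)=\omega(a)\sqrt{\operatorname{Var}Z}$, where $\omega(1/2)=c$ and $\omega(a)^2\le c^2\sqrt{4a(1-a)}$.*

*Proof.* Let $\xi$ be the standard normal $a$-quantile, and let $b=4a(1-a)\le1$. The monotone coupling gives $\omega(a)^2=c^2e^{-\xi^2}/b$. The square $[-|\xi|,|\xi|]^2$ has standard Gaussian measure $(2a-1)^2=1-b$. This is at most the measure $1-e^{-2\xi^2/\pi}$ of the centered disk of equal area [18]. Hence $e^{-\xi^2}\le b^{\pi/2}\le b^{3/2}$. ∎

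## B Proofs for main theorems and propositions

**Proof for Lemma 3.4.** Since $r(\theta^u_{M+1}\cdot Y)=r(\theta_1^u\cdot Y)$, the penalty is the sum of the deficits in Lemma A.1 over the pairs $(\theta_l^u,\theta^u_{l+1})$. Thus $P\ge0$. It vanishes exactly when, for every difference $v$ of support points and every $u\in U$,

$$(\theta_l^u\cdot v)(\theta_{l+1}^u\cdot v)\ge0\quad(l<M),\qquad(\theta_1^u\cdot v)(\theta_M^u\cdot v)\le0.$$

If $v^{(1)}=0$, the last condition gives $u\cdot v=0$ for all $u$, so $v=0$. If $v^{(1)}\neq0$, the conditions say that $u\cdot v/v^{(1)}$ lies in $[t_1^u,t_M^u]$ and in no interval $(t_l^u,t_{l+1}^u)$. Equivalently, it is one of the $t_l^u$. Nonzero multiples of elements of $D$ satisfy this.

Conversely, suppose that $v$ satisfies it, and write $m^j_e=e^{(j)}/e^{(1)}$. Then $v^{(2)}/v^{(1)}=m_e^2$ for some $e\in D$. For $j\ge3$, the choices $u=f_j$ and $u=f_2+f_j$ give $e',e''\in D$ with

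$$v^{(j)}/v^{(1)}=m^j_{e'},\qquad m_e^2-m_{e''}^2=m_{e''}^j-m_{e'}^j.$$

By algebraic independence, the last equation is an identity of rational functions in the coordinates. Setting all $j$-th coordinates to zero shows that its left side vanishes identically, so both sides do. Hence $e=e''=e'$, and $v$ is a multiple of $e$. ∎

**Proof for Lemma 3.5.** Regard $D$ as the edge set of the complete graph on $z_1,\dots,z_N$. Give an edge $e$, and every line parallel to it, the *slope* $e^{(2)}/e^{(1)}$. Distinct edges have distinct slopes.

**Step 1: At most six edges with algebraically dependent slopes must form a $K_4$.** Take a minimal dependent subset, and suppose that some vertex $z_i$ meets one or two of its edges. Let $\mathbb K$ be the field generated by the coordinates of the other points. The slopes of any two edges at $z_i$ determine $z_i^{(1)}$ and $z_i^{(2)}$ rationally over $\mathbb K$, by intersecting two lines. They are therefore algebraically independent over $\mathbb K$.

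The slopes of the remaining edges lie in $\mathbb K$ and are independent by minimality. The whole subset is then independent, a contradiction. So every vertex that occurs has degree at least three. With at most six edges, this forces a $K_4$.

**Step 2: Quadrangles.** Let $y_1,\dots,y_4\in\mathcal Y$ have no three points collinear, and let $m_{ij}$ be the slope of the line $y_iy_j$. Substitute $\xi_i=y_i^{(2)}-ty_i^{(1)}$ into the identity

$$(\xi_1-\xi_2)(\xi_3-\xi_4)-(\xi_1-\xi_3)(\xi_2-\xi_4)+(\xi_1-\xi_4)(\xi_2-\xi_3)=0.$$

We have $\xi_i-\xi_j=(y_i^{(1)}-y_j^{(1)})(m_{ij}-t)$, and the first factor is nonzero. So three quadratic polynomials in $t$ are linearly dependent, which gives

$$\det\begin{pmatrix}1&m_{12}+m_{34}&m_{12}m_{34}\\1&m_{13}+m_{24}&m_{13}m_{24}\\1&m_{14}+m_{23}&m_{14}m_{23}\end{pmatrix}=0.$$

Slopes in different rows differ, because they belong to distinct lines with a common point. As a polynomial in the distinct slopes that occur, the determinant is nonzero: identifying the two slopes in each row turns it into twice a Vandermonde determinant. By Step 1, *the six slopes are distinct and their edges form a $K_4$.*

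Two distinct parallel connecting lines would give a quadrangle with a repeated slope, so there are none. In particular, there are at most $M$ connecting lines. If $\mathcal Y$ is not collinear, each of its points lies on two of them, so $\mathcal Y$ is finite.

**Step 3: Collinear triples.** Suppose that (a), (c) and (d) fail. Then some line contains three points of $\mathcal Y$. Let $L$ be any such line, and let $a,b,b'$ be any three points of $\mathcal Y\cap L$. At least two points of $\mathcal Y$ lie off $L$. We claim that for any two such points $u,v$, the line $uv$ contains $a$, $b$ or $b'$.

Otherwise, Step 2 applies to $\{a,b,u,v\}$ and to $\{a,b',u,v\}$. The two copies of $K_4$ share the four edges corresponding to $L,au,av,uv$, so they coincide. However, $b'u$ is not among the six lines of the first quadrangle, so its slope differs from theirs. This contradiction proves the claim.

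Since $uv$ meets $L$ at most once, the claim shows that $L$ has exactly three points of $\mathcal Y$. Thus no line has more than three. The claim also shows that $ua$, $ub$ and $ub'$ cover $\mathcal Y$. Hence $|\mathcal Y|\le1+3\cdot2=7$. ∎

**Proof for Lemma 3.6.** Monotonicity follows from convexity. For a coupling $\Gamma$ of $Y$ and $G$, put

$$\alpha(\Gamma)=\mathbb E[\Pi_eY\cdot\Pi_eG],\qquad\beta(\Gamma)=\mathbb E[(\hat e\cdot Y)(\hat e\cdot G)].$$

Both are continuous on the weakly compact set of couplings. If $\Gamma$ maximizes $\alpha$ and $\Gamma_t$ maximizes $\alpha+t\beta$, then $\beta(\Gamma)\le K_{e,t}\le\beta(\Gamma_t)$. Cluster points of $\Gamma_t$ as $t\downarrow0$ maximize $\alpha$. So the limit of $K_{e,t}$ is the maximum of $\beta$ over the maximizers of $\alpha$.

Brenier's theorem [4] states that an optimal quadratic coupling with an absolutely continuous marginal is induced by a map from that marginal. We apply it in $e^\perp$. Under any maximizer of $\alpha$, the vector $\Pi_eY$ is a function of $\Pi_eG$, and so is independent of $\hat e\cdot G$. Conditioning on $\Pi_eY$ gives $\beta\le K_e(\mu)$.

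For equality, define $\Pi_eY$ by the Brenier map. Then let $\hat e\cdot Y$ be the nondecreasing function of $\hat e\cdot G$ that has the required conditional law given $\Pi_eY$. ∎

**Proof for Proposition 3.7.** The case $\sigma:=\sigma(\mu)=0$ is trivial, so assume $\sigma>0$. By Lemmas 3.4 and 3.5, the set $\mathcal Y=\operatorname{supp}\mu$ has at most one connecting line $L_e$ parallel to each $e\in D$. Put

$$V_e=\frac12\iint_{L_e\times L_e}|y-y'|^2\,d\mu\,d\mu=\mu(L_e)^2\operatorname{Var}(\hat e\cdot Y\mid Y\in L_e).$$

Every other line parallel to $e$ contains at most one support point. Therefore

$$K_e(\mu)=\mu(L_e)\,r(\hat e\cdot Y\mid Y\in L_e)=\omega_e\sqrt{V_e}$$

for some $\omega_e\in[0,1]$. If $L_e$ has exactly two support points, Lemma A.2 gives $\omega_e\le c$, with equality exactly when their masses agree. If $L_e$ does not exist, set $V_e=\omega_e=0$.

Each pair of distinct support points lies on exactly one connecting line, so $\sum_eV_e=\sigma^2$. By Cauchy-Schwarz,

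$$\Psi(\mu)^2\le\sigma^2\sum_ew_e\omega_e^2.\tag{7}$$

We now go through the cases of Lemma 3.5.

**Cases (a) and (b).** There are at most $21$ connecting lines. The sum in (7) is at most $21/36<c^2$, so $\Psi(\mu)<c\sigma$.

**Case (c).** Let $L$ be the line, $o$ the remaining point and $p=\mu(\{o\})$. For $y\in\mathcal Y\cap L$, let $q_y=\mu(\{y\})$, and let $e(y)\in D$ be parallel to $y-o$. The edges $e(y)$ are distinct. Define

$$H=\{y\in\mathcal Y\cap L:q_y\ge p/16\},\qquad\beta=1-\sum_{y\in H}w_{e(y)}.$$

For $y\notin H$, Lemma A.2 gives $\omega_{e(y)}^2\le2c^2\sqrt{q_y/p}\le c^2/2$. Suppose that $\Psi(\mu)\ge c\sigma$. Then (7) yields

$$c^2\le\delta+c^2(1-\beta)+c^2\beta/2,$$

where $\delta$ accounts for the line $L$. Hence $\beta\le\pi\delta<4\delta$.

For $y,y'\in\mathcal Y\cap L$, the distance $|y-y'|$ is at least the distance $|y-o|\sin\angle(e(y),e(y'))$ from $y$ to the line $oy'$. Using $w_e\le\delta$ and (4), we get

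$$\sum_{y'\in H}|y-y'|^2\ge|y-o|^2\,\frac{36\delta-\beta}{\delta}\ge32\,|y-o|^2.$$

Write $V_L$ for the term $V_e$ belonging to $L$. Then

$$V_L\ge\frac12\sum_yq_y\,\frac p{16}\sum_{y'\in H}|y-y'|^2\ge\sum_ypq_y|y-o|^2=\sigma^2-V_L.$$

So the lines through $o$ carry at most half of the variance. Applying Cauchy-Schwarz to these lines alone gives

$$\Psi(\mu)\le\sqrt{\delta V_L}+c\sqrt{\sigma^2-V_L}\le\Big(\frac16+\frac c{\sqrt2}\Big)\sigma<c\sigma.$$

This is a contradiction, so again $\Psi(\mu)<c\sigma$.

**Case (d).** Here every $\omega_e\le c$, and (7) gives the inequality. Equality forces $\omega_e=c$ for all $e\in D$. Then there are $M$ connecting lines, so $|\mathcal Y|=N$, and all masses are equal. Equality in Cauchy-Schwarz also makes $V_e$ proportional to $w_e$. The two points on $L_e$ are therefore at distance $s|e|$, with $s>0$ independent of $e$.

After a dilation and a translation, $0\in\mathcal Y$ and all nonzero differences lie in $\pm D$. Each of the $N-1$ nonzero points has the form $z_i-z_j$. The $z_i$ are linearly independent over $\mathbb Q$, so $(z_i-z_j)-(z_{i'}-z_{j'})\in\pm D$ requires $i=i'$ or $j=j'$. Ordered pairs that agree pairwise in some coordinate all agree in the same coordinate. Hence $\mathcal Y=\{z_i-z_j\}_{j=1}^N$ for a fixed $i$, or $\mathcal Y=\{z_i-z_j\}_{i=1}^N$ for a fixed $j$. This is the asserted form.

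Conversely, measures of this form have $\omega_e=c$ and $V_e=w_e\sigma^2$ for all $e$, which gives equality. ∎

**Proof for Theorem 3.1.**

**Step 1: Reduction to an admissible cloud.** Since $\sum_{e\in D}ee^\top=N^2\operatorname{Cov}\nu$, condition (4) reads

$$N^2\big(\operatorname{Tr}\operatorname{Cov}\nu-\lambda_{\max}(\operatorname{Cov}\nu)\big)\ge36\,(\operatorname{diam}\operatorname{supp}\nu)^2.$$

Approximate $\mu_0$ in $W_2$ by the uniform measure on a finite list of points that are not all collinear. Repeating each entry equally often increases $N$ without changing the measure, and eventually makes this inequality strict. An arbitrarily small perturbation then makes the coordinates algebraically independent. Centering does not increase the distance to $\mu_0$. It therefore suffices to treat an admissible cloud $\mu_0=\nu$, with $n_0=dN^2$.

**Step 2: The limit problem.** Put $\sigma_0=\sigma(\nu)$. By Lemmas 3.4 and 3.6, the functional $\mathcal E_t$ in (5) increases to a limit $\mathcal E_0$ as $t\downarrow0$. This limit is infinite where $P>0$. Where $P=0$, Proposition 3.7 gives

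$$\mathcal E_0(\mu)=m_2(\mu)-\frac{2\sigma_0}c\Psi(\mu)\ge|\mathbb EY|^2+(\sigma(\mu)-\sigma_0)^2-\sigma_0^2.$$

By the equality case, the minimum of $\mathcal E_0$ is $-\sigma_0^2$, attained exactly at $\nu$ and $\check\nu$.

**Step 3: Choice of the matrices.** Since $|U|=2d-3$, we can write $\mathcal E_t=m_2-2\sum_l\alpha_lh_{C_l}$ with $C_l\succeq0$. There are $(2d-2)M$ positive coefficients $\alpha_l$ and equally many negative ones, and $(2d-2)M<dN^2$.

Assign to each term $l$ its own index $k$ such that $\lambda_k$ has the sign of $\alpha_l$. Reserve one further index of each sign. With $\tau=t/(\sqrt d\sum_k|\lambda_k|)$ and $R>0$, set

$$\Sigma_k^{1/2}=\begin{cases}(\alpha_l/\lambda_k)\,C_l+\tau I&\text{if $k$ is assigned to $l$,}\\(R/|\lambda_k|)\,I&\text{if $k$ is reserved,}\\\tau I&\text{otherwise.}\end{cases}$$

These matrices are positive definite. The two reserved terms cancel in (3), and they add $R$ to both $A_{\min}$ and $B_{\max}$. For each $t$, a large $R$ thus gives (ii). By (3) and (A1), there is a constant $c_t$ such that

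$$|\mathcal F(\mu)-c_t-\mathcal E_t(\mu)|\le2t\sqrt{m_2(\mu)}\qquad\text{for all }\mu.$$

**Step 4: Convergence of the minimizers.** Let $\mu_t$ be any minimizer of (1) for these matrices. Comparing it with $\nu$ and using $\mathcal E_t(\nu)\le\mathcal E_0(\nu)$, we get

$$\mathcal E_t(\mu_t)\le-\sigma_0^2+2t\big(\sigma_0+\sqrt{m_2(\mu_t)}\big).$$

Since $P\ge0$ and $|K_{e,t}|\le\sigma$, we also have $\mathcal E_t\ge m_2-C'\sqrt{m_2}$, with $C'$ independent of $t$. So $m_2(\mu_t)$ stays bounded as $t\downarrow0$.

Every sequence $t\downarrow0$ therefore has a subsequence along which $\mu_t$ converges weakly to some $\mu\in\mathcal P_2$ and $m_2(\mu_t)\to m_2(\mu)+\eta$, with $\eta\ge0$. For fixed $s>0$, (A2) and monotonicity give

$$\mathcal E_s(\mu)+\eta=\lim_t\mathcal E_s(\mu_t)\le\limsup_t\mathcal E_t(\mu_t)\le-\sigma_0^2.$$

Let $s\downarrow0$. Step 2 forces $\eta=0$ and $\mu\in\{\nu,\check\nu\}$. Weak convergence together with convergence of second moments is convergence in $W_2$. The minimizers $\mu_t$ were arbitrary, so (i) holds for all small $t$. ∎

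**Proof for Corollary 3.3.** Let $\ell(\xi)=1+(\xi-m)^\top V^{-1}(x-m)$. Since $\mathbb E\,\ell(X_1)=1$, both $\{\ell>0\}$ and $\{\ell<0\}$ contain compact sets of positive probability. Almost surely, the empirical version of $\ell$ converges uniformly on these sets, and each contains infinitely many $X_k$. Hence $|\mathcal I|,|\mathcal J|\to\infty$, and Theorem 3.1 applies. ∎

The remaining proofs share one identity. For $T\succ0$, let $W_T^2$ be the optimal transport cost for $(y-z)^\top T(y-z)$. Given $S\succ0$, put

$$T_k=S^{-1/2}(S^{1/2}\Sigma_kS^{1/2})^{1/2}S^{-1/2}.$$

Then $T_kST_k=\Sigma_k$, and $S$ is stationary for $F$ exactly when $\sum_k\lambda_kT_k=I$. Every coupling of $\mu$ and $\gamma_{\Sigma_k}$ can be written as $(Y,T_kZ)$ with $Z\sim\gamma_S$, and

$$|Y-T_kZ|^2=(Y-Z)^\top T_k(Y-Z)+Y^\top(I-T_k)Y+Z^\top(T_k^2-T_k)Z.$$

The expectations of the last two terms do not depend on the coupling. At a stationary point, the middle terms cancel in the weighted sum, so

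$$\mathcal F(\mu)-\mathcal F(\gamma_S)=\sum_k\lambda_kW_{T_k}^2(\mu,\gamma_S).\tag{8}$$

**Proof for Theorem 4.2.** By [14, Theorem 3.2 and Proposition 3.3], condition (2) implies that $F$ has a stationary point in $\mathbb S_{++}^d$, and that every such point $S$ satisfies $S\preceq(A_{\max}-B_{\min})^2I$. As in [14], operator monotonicity of the square root gives

$$\sqrt{\lambda_{\min}(\Sigma_k)}\,S^{-1/2}\preceq T_k\preceq\sqrt{\lambda_{\max}(\Sigma_k)}\,S^{-1/2}.$$

The cost $W_T^2$ is monotone and positively homogeneous in $T$. Hence the right side of (8) is at least

$$(A_{\min}-B_{\max})\,W^2_{S^{-1/2}}(\mu,\gamma_S)\ge\frac{A_{\min}-B_{\max}}{A_{\max}-B_{\min}}\,W_2^2(\mu,\gamma_S).$$

Every stationary point thus gives the unique minimizer of $\mathcal F$, so there is only one. ∎

**Proof for Proposition 4.3.** (i) Write $S^{1/2}=\begin{pmatrix}x&z\\z&y\end{pmatrix}$, $\tau=x+y$ and $s=s_1+s_2$. The formula $\operatorname{Tr}A^{1/2}=(\operatorname{Tr}A+2\sqrt{\det A})^{1/2}$ for $A\in\mathbb S_+^2$ gives

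$$F(S)=x^2+y^2+2z^2-2\sum_k\lambda_k\sqrt{(p_kx+q_ky)^2+(p_k-q_k)^2z^2}+\text{const}.$$

In particular, $F(0)>F(S_*)$. For $\tau>0$, the $k$-th square root exceeds $p_kx+q_ky$ by an amount between $0$ and $(p_k-q_k)^2z^2/(2\tau\min(p_k,q_k))$. Therefore

$$F(S)-F(S_*)\ge(x-s_1)^2+(y-s_2)^2+(2-\kappa/\tau)z^2.$$

If $\tau>\kappa/2$, the right side is positive unless $S=S_*$. If $\tau\le\kappa/2$, then $z^2\le xy\le\tau^2/4$ shows that it is at least

$$\frac{(\tau-s)^2}2+\frac{\tau^2}2-\frac{\kappa\tau}4\ge\Big(\tau-\frac{7s}{10}\Big)^2+\frac{s^2}{100}>0.$$

(ii) At $S_*$ we have $T_k=\operatorname{diag}(p_k/s_1,q_k/s_2)$, so $S_*$ is stationary. Let $\gamma=\gamma_{S_*}$, and let $L_k$ be the Ornstein-Uhlenbeck operator with Dirichlet form $\mathcal D_k(\phi)=\int\nabla\phi^\top T_k^{-1}\nabla\phi\,d\gamma$. The products of Hermite polynomials $H_m(y_1/s_1)H_l(y_2/s_2)$ form a common eigenbasis, with eigenvalues

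$$\frac m{p_ks_1}+\frac l{q_ks_2}.$$

So $L_k^{-1}$ is bounded on the mean-zero subspace of $L^2(\gamma)$. For bounded $f$ with mean zero, we claim that

$$W_{T_k}^2\big((1+\eta f)\gamma,\gamma\big)=\eta^2\langle f,L_k^{-1}f\rangle+o(\eta^2)\qquad(\eta\downarrow0).\tag{9}$$

For the upper bound, the curve $(1+a\eta f)\gamma$, $0\le a\le1$, solves the continuity equation with velocity $\eta T_k^{-1}\nabla L_k^{-1}f/(1+a\eta f)$. The squared distance is at most the kinetic energy of this curve [3, Theorem 8.3.1], which is at most $\eta^2\langle f,L_k^{-1}f\rangle/(1-\eta\|f\|_\infty)$.

For the lower bound, take $\phi\in C_c^\infty$. Taylor expansion along an optimal coupling gives
$$\eta|\langle f,\phi\rangle|\le\mathcal D_k(\phi)^{1/2}W_{T_k}+O(W_{T_k}^2).$$
The error is $O(\eta^2)$ by the upper bound. Since $\sup_\phi\langle f,\phi\rangle^2/\mathcal D_k(\phi)=\langle f,L_k^{-1}f\rangle$, this proves (9).

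Suppose that $\gamma$ minimizes $\mathcal F$. By (8) and (9), $\sum_k\lambda_k\langle f,L_k^{-1}f\rangle\ge0$ for bounded mean-zero $f$. By density, this holds for all mean-zero $f\in L^2(\gamma)$. Take $f$ to be a Hermite product. The ratios $ls_1/(ms_2)$ are dense in $(0,\infty)$, so for every $t\in(0,1)$,

$$0\le\sum_k\lambda_k\Big(\frac{1-t}{p_k}+\frac t{q_k}\Big)^{-1}=(1-t)s_1+ts_2-t(1-t)\sum_k\lambda_k\frac{(p_k-q_k)^2}{tp_k+(1-t)q_k}.$$

Dividing by $t(1-t)$ contradicts the hypothesis. ∎

**Proof for Theorem 4.4.** By (6), there are $\bar p_k\in(a_k,b_k)$ with $\sum_k\lambda_k\bar p_k=0$. Relabel so that $\lambda_1,\lambda_2>0$. For small $\eta>0$, put

$$s_1=\frac{2\eta^2}3\Big(\frac1{\lambda_1\bar p_1}+\frac1{\lambda_2\bar p_2}\Big),\qquad s_2=\frac{s_1}{100},$$

$$p_1=\bar p_1+\frac{s_1}{\lambda_1},\qquad q_1=\bar p_1+\frac{\eta+s_2}{\lambda_1},\qquad p_2=\bar p_2,\qquad q_2=\bar p_2-\frac\eta{\lambda_2},$$

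and $p_k=q_k=\bar p_k$ for $k\ge3$. These numbers lie in the required ranges, and $\sum_k\lambda_kp_k=s_1$ and $\sum_k\lambda_kq_k=s_2$.

As $\eta\downarrow0$, both $\kappa$ and the left side in Proposition 4.3(ii) equal $(3/2+o(1))s_1$. The bound in (i) is $1.616\,s_1$. At $t=0.9$, the right side in (ii) is below $1.22\,s_1$. Both parts of Proposition 4.3 therefore apply for small $\eta$. ∎
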